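# Sharp oracle complexity and strongly convergent algorithms for general split equality feasibility problems and general split equality optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the worst-case number of oracle calls that a deterministic method needs for the general split equality feasibility and optimization problems with countably many convex $1$-Lipschitz functions in infinite-dimensional Hilbert spaces. Suppose that a solution lies within a known distance $D$ of the starting point, that the first $m$ pairs of functions have tolerances $\varepsilon_1\le\dots\le\varepsilon_m\le D/8$, and that the normalized linear equation has tolerance $\varepsilon_1$. With values and subgradients, the feasibility problem costs $\sum_i D/\varepsilon_i+D^2/\varepsilon_1^2$ calls. Thus the quadratic price of nonsmoothness is paid only once for the whole family. The optimization problem costs the same if the optimal values are known, $\sum_iD^2/\varepsilon_i^2$ if they are not, and $\sum_iD/\varepsilon_i$ with proximal mappings. The methods call one function at a time and can be run in stages that converge strongly to a solution.

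As a consequence, minimizing the maximum of $m$ convex $1$-Lipschitz functions over the unit ball has dimension-free deterministic complexity $\Theta(m/\varepsilon+1/\varepsilon^2)$. A randomized variant attains the known lower bound $m/\varepsilon^{2/3}+1/\varepsilon^2$ without logarithmic factors. Only oracle calls are counted.

**Keywords:** general split equality feasibility problem; general split equality optimization problem; oracle complexity; strong convergence; convex minimax problem

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the *split equality feasibility problem* asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.\tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [1], whose standard solver is Byrne's CQ algorithm [2]. Moudafi [3] treated (1.1) by an alternating iteration, in a relaxed form that accesses sublevel sets through subgradients. He obtained weak convergence and asked for a strongly convergent version.

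Chang, Wang, Tang and Wang [4] responded with a simultaneous viscosity iteration that admits countably many constraints; related problems appear in [5, 6]. With $w=(x,y)$ and $Gw=Ax-By$, their iteration is

$$w_{n+1}=\alpha_nw_n+\beta_nf(w_n)+\sum_{i=1}^\infty\gamma_{n,i}J_i(I-\lambda_{n,i}G^*G)w_n,\tag{1.2}$$

where $f$ is a contraction and the $J_i$ are resolvents. One step of (1.2) evaluates infinitely many operators, and the convergence theorem has no rate. An implementable method has to divide a finite effort among the constraints.

**Question 1.1** How many evaluations are necessary and sufficient to satisfy each constraint to its own prescribed accuracy? Can this number be attained by a strongly convergent method?

We answer this question for the following problems, in which $h_i$ and $g_i$ $(i\ge1)$ are convex functions on $H_1$ and $H_2$, respectively.

**(I) General split equality feasibility problem (GSEFP).** Find $(x,y)$ such that

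$$h_i(x)\le0,\quad g_i(y)\le0\quad(i\ge1),\qquad Ax=By.$$

We measure its $i$th error by $R_i(w)=\max\{h_i(x),g_i(y),0\}$.

**(II) General split equality optimization problem (GSEOP)** [4]**.** Find $(x,y)$ such that

$$h_i(x)=\min h_i,\quad g_i(y)=\min g_i\quad(i\ge1),\qquad Ax=By.$$

Here $R_i(w)=\max\{h_i(x)-\min h_i,\ g_i(y)-\min g_i\}$.

In both problems $R_0(w)=\|Gw\|$, and $\Omega$ is the solution set. We normalize $\|G\|\le1$ and, unless stated otherwise, assume that all $h_i,g_i$ are $1$-Lipschitz. A method is given a point $u$ and a number $D>0$ with $\operatorname{dist}(u,\Omega)\le D$. For tolerances

$$0<\varepsilon_1\le\varepsilon_2\le\dots\le\varepsilon_m\le D/8,\tag{1.3}$$

it must return $w$ with $R_0(w)\le\varepsilon_1$ and $R_i(w)\le\varepsilon_i$ for $1\le i\le m$.

A *call* either applies $G$ and $G^*$ once, or queries one function $h$ at one point $x$. A *subgradient call* returns $h(x)$ and a subgradient chosen by the oracle. A *proximal call* returns $p=\operatorname{prox}_{\mu h}(x)$ and $h(p)$, for a parameter $\mu>0$ chosen by the method. The *complexity* is the least worst-case number of calls of a deterministic method. All other computation is free. The symbols $\lesssim$, $\asymp$ and $O$ hide absolute constants only.

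Theorems 3.5 and 4.3 give the following orders.

| Problem | Calls | Complexity |
|---|---|---|
| GSEFP | subgradient | $\sum_iD/\varepsilon_i+D^2/\varepsilon_1^2$ |
| GSEOP | (P) proximal | $\sum_iD/\varepsilon_i$ |
| GSEOP | (S) subgradient, optimal values known | $\sum_iD/\varepsilon_i+D^2/\varepsilon_1^2$ |
| GSEOP | (U) subgradient, optimal values unknown | $\sum_iD^2/\varepsilon_i^2$ |

Theorem 4.4 shows that the methods attaining these bounds can be run so as to converge strongly to the point $w^*=P_\Omega f(w^*)$ selected in [4].

The case of equal tolerances contains a basic problem of convex optimization.

**(III) Convex minimax problem.** Minimize $\max_{i\le m}c_i$ over a ball of radius $D$ to accuracy $\varepsilon$, using subgradient calls to the individual convex $1$-Lipschitz functions $c_i$.

Take $D=1$. The subgradient method solves (III) with $O(m/\varepsilon^2)$ calls. As far as we know, this was the best dimension-free deterministic bound; see the discussion in [7, Section 1.1]. Carmon, Jambulapati, Jin and Sidford [7] proved a randomized lower bound of order $m/\varepsilon^{2/3}+1/\varepsilon^2$. Asi et al. [8] attained it, up to logarithmic factors, by a randomized method. Corollary 4.7 shows that the deterministic complexity is $m/\varepsilon+1/\varepsilon^2$, and it removes the logarithms from the randomized bound. In particular, $1/\varepsilon$ functions cost no more than a constant times the cost of one, even without randomization.

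For proximal calls, Woodworth and Srebro [9] found the deterministic complexity $m/\varepsilon$ of minimizing an average. The equal-tolerance upper bound in row (P) follows from Nesterov's minimax scheme [10, Section 2.3]. What is new in that row is the matching pair of bounds for arbitrary tolerances. The lower bound in row (U) is a simple variant of the classical construction of Nemirovski and Yudin [11].

We use several earlier ideas. Projection of a fixed point onto shrinking outer approximations goes back to Haugazeau; see [12, 13]. Its combination with acceleration is related to Lan's level methods [14]. Our barrier function is of the kind used in [15, 16]. Vector balancing has been used to order gradient evaluations in smooth problems [17], and adaptive sampling for (III) appears in [18]. The main new ingredients are the schedule in Lemma 3.1 and the lower bound in Lemmas 2.4 and 3.3.

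## 2 Preliminaries

In this section $H$ is a real Hilbert space, $P_K$ is the projection onto a nonempty closed convex set $K$, and $\mathbb B(u,D)$ is a closed ball.

We use the following standard facts [10, 13]. Let $h$ be proper, convex and lower semicontinuous, with a minimizer within distance $D$ of $x_0$.

- **(F1)** The function $\varphi(x)=\min_v\{\mu h(v)+\frac12\|v-x\|^2\}$ is convex, and its gradient $I-\operatorname{prox}_{\mu h}$ is $1$-Lipschitz. It has the same minimizers as $h$, with $\min\varphi=\mu\min h$, and $\|\nabla\varphi\|^2\le2(\varphi-\min\varphi)$. If $h$ is $1$-Lipschitz, then $\mu h\le\varphi+\mu^2/2$.
- **(F2)** $h(\operatorname{prox}_{\mu h}x_0)-\min h\le D^2/(2\mu)$.
- **(F3)** If $h$ is $1$-Lipschitz, then $n^2$ calls of the subgradient method find a value of $h$ at most $\min h+D/n$.

**Lemma 2.1** *If $K'\subset K$ are nonempty closed convex sets, then*

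$$\|P_{K'}u-P_Ku\|^2\le\|P_{K'}u-u\|^2-\|P_Ku-u\|^2.$$

*If closed convex sets $K_k$ decrease to a nonempty set $K_\infty$, then $P_{K_k}u\to P_{K_\infty}u$ strongly.*

*Proof* Expand the square and use $\langle P_Ku-u,P_{K'}u-P_Ku\rangle\ge0$. The inequality makes $(P_{K_k}u)$ a Cauchy sequence. Its limit lies in $K_\infty$ and is no farther from $u$ than $P_{K_\infty}u$. □

All our algorithms have the following form.

**Definition 2.2** A *run* with anchor $u$ and radius $D$ maintains a closed convex set $K$, which initially meets $\mathbb B(u,D)$, and the *current point* $z=P_Ku$. A *cut* intersects $K$ with a set $\{w:\langle\xi,w\rangle\le a\}$. The run is *aborted* if a cut makes $K$ disjoint from $\mathbb B(u,D)$.

The finitely many operations of a run are attached to clock times in $[0,1)$. Operations with the same clock time are executed one after another. We write $z(t)$ for the current point after all operations with clock time at most $t$.

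For an interval $J=[a,b)$, let $\Delta(J)$ be the increase of $\|z-u\|^2$ caused by operations with times in $J$. This quantity is additive, and its total before any abort is at most $D^2$. By Lemma 2.1,

$$\|z'-z''\|\le\sqrt{\Delta(J)}\tag{2.1}$$

for any two positions $z',z''$ occupied during $J$, including the position on entry to $J$.

The next lemma shows that a deterministic adaptive order can imitate a random one.

**Lemma 2.3** *Let $X,Y$ be Hilbert spaces, and let $\beta:X\times H\to Y$ be bilinear with $\|\beta(a,y)\|\le\|a\|\|y\|$. Let $a_1,\dots,a_q\in X$ have norms at most $\alpha$ and mean $\bar a$. Points $y_1,\dots,y_q\in H$ are revealed successively, and after $y_k$ is revealed an unused index $\sigma(k)$ must be chosen. The points may depend on the earlier choices. Then a deterministic rule guarantees*

$$\Big\|\sum_{k=1}^q\beta(a_{\sigma(k)}-\bar a,y_k)\Big\|\le9\alpha\sqrt q\,\max_k\|y_k\|.$$

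*Proof* Assume $\alpha=1$. For $0\le k<q$, let $\bar a+s_k$ be the mean of the vectors still unused after $k$ choices, so $s_0=0$. Put $d_k=a_{\sigma(k)}-\bar a-s_{k-1}$. Then

$$d_q=0,\qquad s_k=s_{k-1}-\frac{d_k}{q-k}\quad(1\le k<q).$$

Averaged over the available choices of $\sigma(k)$, the vector $d_k$ has mean zero and mean squared norm at most $1$.

Let $M_k=\sum_{j\le k}\beta(d_j,y_j)$ and $\rho_k=\max_{j\le k}\|y_j\|$. Set $\Phi_0=0$, and for $1\le k<q$ choose $\sigma(k)$ to minimize

$$\Phi_k=\frac{\|M_k\|^2}{q\rho_k^2}+\frac{(q-k)^{3/2}}{\sqrt q}\|s_k\|^2,$$

where $0/0=0$. Both coefficients are nonincreasing in $k$ and do not depend on $\sigma(k)$. Averaging over the choices therefore gives

$$\Phi_k\le\Phi_{k-1}+\frac1q+\frac1{\sqrt{q(q-k)}}.$$

Hence $\Phi_k\le3$ for all $k<q$. It follows that $\|M_{q-1}\|\le\sqrt{3q}\,\rho_q$ and

$$\sum_{k=0}^{q-1}\|s_k\|\le\sqrt3\,q^{1/4}\sum_{j=1}^qj^{-3/4}\le4\sqrt{3q}.$$

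The sum to be estimated equals $M_{q-1}+\sum_k\beta(s_{k-1},y_k)$, and $5\sqrt3<9$. □

For the lower bounds we need to know how close probability measures with disjoint supports can be.

**Lemma 2.4** *Let $\mu_1,\dots,\mu_M$ be probability measures with pairwise disjoint supports in $\{1,\dots,N\}$. Let $F_j$ be their distribution functions, and put $d_j^2=\int_{\mathbb R}(F_j-F_1)^2$. Then*

$$\sum_{j=2}^M\frac1{d_j}\le56\sqrt N.$$

*Proof* For $t\in\{1,\dots,N\}\setminus\operatorname{supp}\mu_1$ define the maximal function

$$L(t)=\sup_{r>0}\frac{\mu_1([t-r,t+r])}{r}\in(0,1].$$

If $L(t)>\lambda>0$, then $t$ is the centre of an interval of radius $r\ge1$ and mass greater than $\lambda r$. This interval contains at most $3r$ integers. A minimal subfamily of these intervals covering all such $t$ has overlap at most two. Thus $\#\{t:L(t)>\lambda\}\le6/\lambda$. The $k$th largest value of $L$ is therefore at most $6/k$, and

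$$\sum_t\sqrt{L(t)}\le2\sqrt{6N}.\tag{2.2}$$

Fix $j\ge2$. We have

$$d_j^2=2\iint|y-F_1(s)|\,dy\,ds,$$

where the integral is over the region between the graphs of $F_1$ and $F_j$. An atom $t$ of $\mu_j$, of mass $p_t$, determines the horizontal strip $F_j(t-)<y<F_j(t)$. These strips are disjoint. Moreover, $|F_1(s)-F_1(t)|\le L(t)|s-t|$.

Suppose that $F_1(t)$ is at most the middle height of the strip. Then the top quarter of the strip, over $t\le s\le t+p_t/(8L(t))$, lies between the graphs, and there $|y-F_1(s)|\ge p_t/8$. In the opposite case the same holds for the bottom quarter over $t-p_t/(8L(t))\le s<t$. Consequently

$$d_j^2\ge\frac1{128}\sum_{t\in\operatorname{supp}\mu_j}\frac{p_t^3}{L(t)}.$$

By Hölder's inequality,

$$1=\sum_tp_t\le\Big(\sum_t\frac{p_t^3}{L(t)}\Big)^{1/3}\Big(\sum_{t\in\operatorname{supp}\mu_j}\sqrt{L(t)}\Big)^{2/3}.$$

Thus $1/d_j\le\sqrt{128}\sum_{t\in\operatorname{supp}\mu_j}\sqrt{L(t)}$. Sum over $j$, using (2.2) and the disjointness of the supports. □

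## 3 General split equality feasibility problem and complexity theorems

The following conventions apply in this section.

1. The functions $c_1,c_2,\dots$ are convex and $1$-Lipschitz on a Hilbert space $H$, and are accessed by subgradient calls.
2. Runs have anchor $u$ and radius $D$. For a run that is not aborted, $\hat z=\int_0^1z(t)\,dt$.
3. A *visit to $c_i$ with threshold $\delta>0$* is the following operation. Obtain $c_i(z)$ and $\xi\in\partial c_i(z)$ at the current point. If $c_i(z)\le\delta$, stop and call $z$ the *certified point* of the visit. Otherwise cut with $\{w:c_i(z)+\langle\xi,w-z\rangle\le0\}$ and repeat.

Every cut in a visit contains $\{c_i\le0\}$. Unless it aborts the run, it moves $z$ by more than $\delta$. By Lemma 2.1, all visits with threshold $\delta$ together make at most $\lceil D^2/\delta^2\rceil$ cuts.

It remains to schedule the visits so that $\hat z$ is close to the convex hull of the certified points of every function.

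**Lemma 3.1** *Let $1\le n\le m$ be integers. There is a deterministic adaptive schedule of visits to $c_1,\dots,c_m$, making at most $10mn+n^2$ calls, with the following property. Whatever other cuts are made during the run, if the run is not aborted, then*

$$c_i(\hat z)\le\frac{3000D}{n}\qquad(1\le i\le m).$$

*Proof* Rescale so that $D=1$. All visits have threshold $1/n$.

(I) *The schedule.* For $b\in\mathbb R^m$ define

$$\Psi(b)=\min_{\tau>\max_ib_i}\Big\{\tau+\frac1m\sum_{i=1}^m\frac1{\tau-b_i}\Big\}\ \ge\ \max_ib_i.$$

At the minimizing $\tau$, the gaps $\gamma_i=\tau-b_i$ satisfy $\sum_i\gamma_i^{-2}=m$. Put

$$r_i=\lceil\gamma_i^{-2}\rceil,\qquad q=\sum_ir_i\le2m.\tag{3.1}$$

Divide $[0,1)$ into $n$ equal intervals, called *scans*. We maintain error vectors $E_i\in H$, initially zero. At the start of a scan $J$, put

$$b_i=\sqrt{1+\|E_i\|^2},\qquad\theta_i=E_i/b_i,$$

and compute (3.1). Write $\Delta=\Delta(J)$, and let $\bar z$ be the mean of $z(t)$ over $J$. Two kinds of visits take place during $J$.

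*Reserve visits.* Divide $J$ into $4r_i$ equal intervals and visit $c_i$ at their left endpoints. Let $v_i'$ be the mean of the resulting certified points. By (2.1), the Cauchy–Schwarz inequality and $\Delta\le1$,

$$\|\bar z-v_i'\|\le\sqrt{\frac{\Delta}{4r_i}}\le\frac{\gamma_i\sqrt\Delta}{2}\le\frac{\gamma_i}2.\tag{3.2}$$

*Main visits.* Form a list of $q$ vectors in $H\times\mathbb R^m$ that contains $r_i$ copies of

$$\Big(\frac{\theta_i}{r_i\gamma_i^2},\ \mathbf 1_i\Big),$$

where $\mathbf 1_i$ is the $i$th unit vector. These vectors have norm at most $\sqrt2$. Define

$$\beta\big((\xi,\zeta),y\big)=\big(\langle\xi,y\rangle,\ \zeta_1y,\dots,\zeta_my\big)\in\mathbb R\times H^m.$$

Divide $J$ into $q$ equal slots $J_1,\dots,J_q$. At the left endpoint of $J_k$, read the current point $z_k$ and apply Lemma 2.3 with $y_k=z_k-z_1$. If the chosen vector $a_{\sigma(k)}$ belongs to index $i$, visit $c_i$, and denote the certified point by $z_k^+$. Let $v_i$ be the mean of the $r_i$ certified points obtained in this way for $c_i$, and put $e_i=\bar z-v_i$.

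At the end of the scan, add $\bar z-v_i$ to $E_i$ if $\|e_i\|\le\gamma_i/2$. Otherwise add $\bar z-v_i'$.

Each scan has $5q\le10m$ visits, and these visits make at most $n^2$ cuts in the whole run. This gives the stated number of calls.

(II) *The errors of the main visits.* Consider

$$V=\Big(\sum_i\frac{\langle\theta_i,e_i\rangle}{\gamma_i^2},\ r_1e_1,\dots,r_me_m\Big)=\sum_{k=1}^q\beta(a_{\sigma(k)},\bar z-z_k^+).$$

Let $\bar z_k$ be the mean of $z(t)$ over $J_k$. Since $\sum_ka_{\sigma(k)}=q\bar a$ and $\sum_k\bar z_k=q\bar z$,

$$V=\sum_k\beta(\bar a-a_{\sigma(k)},z_k-z_1)+\sum_k\beta(\bar a,\bar z_k-z_k)+\sum_k\beta(a_{\sigma(k)},z_k-z_k^+).$$

By Lemma 2.3 and (2.1), the first sum has norm at most $9\sqrt{2q\Delta}$. Each of the other two has norm at most $\sqrt2\sum_k\sqrt{\Delta(J_k)}\le\sqrt{2q\Delta}$. Hence

$$\|V\|\le22\sqrt{m\Delta}.\tag{3.3}$$

(III) *The increase of $\Psi$.* Let $d_i$ be the change of $b_i$ at the end of the scan. The vector added to $E_i$ has norm at most $\gamma_i/2$, so $|d_i|\le\gamma_i/2$. We claim that

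$$\frac1{\gamma_i-d_i}-\frac1{\gamma_i}\le\frac{\langle\theta_i,e_i\rangle}{\gamma_i^2}+6r_i^2\|e_i\|^2.\tag{3.4}$$

Note that both $\gamma_i^{-2}$ and $\gamma_i^{-3}$ are at most $r_i^2$.

*Case 1: $\|e_i\|\le\gamma_i/2$.* Then $|d_i|\le\|e_i\|$, and concavity of the square root gives $d_i\le\langle\theta_i,e_i\rangle+\|e_i\|^2/2$. The left side of (3.4) equals

$$\frac{d_i}{\gamma_i^2}+\frac{d_i^2}{\gamma_i^2(\gamma_i-d_i)}\le\frac{\langle\theta_i,e_i\rangle}{\gamma_i^2}+\Big(\frac1{2\gamma_i^2}+\frac2{\gamma_i^3}\Big)\|e_i\|^2,$$

and (3.4) follows.

*Case 2: $s=\|e_i\|/\gamma_i>1/2$.* The left side of (3.4) is at most $1/\gamma_i$. The right side is at least $(6s^2-s)/\gamma_i\ge1/\gamma_i$.

The old $\tau$ remains admissible in the definition of the new $\Psi$. By (3.3) and (3.4), the scan increases $\Psi$ by at most

$$\frac{\|V\|+6\|V\|^2}{m}\le22\sqrt{\Delta/m}+2904\,\Delta.$$

(IV) *Conclusion.* Initially $\Psi=3$. The quantities $\Delta$ of the $n$ scans sum to at most $1$, and $n\le m$. At the end of the run we therefore have

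$$\|E_i\|\le\Psi\le3+22\sqrt{n/m}+2904\le2929.$$

The point $\hat z-E_i/n$ is a convex combination of certified points of $c_i$. Convexity and the Lipschitz property give $c_i(\hat z)\le(1+\|E_i\|)/n\le3000/n$. □

**Lemma 3.2** *Given positive integers $n_1,\dots,n_M$, there is a deterministic run, consisting of visits to $c_1,\dots,c_M$, that makes at most $20\sum_jn_j+60\max_jn_j^2$ calls. Unless it is aborted, $c_j(\hat z)\le3000D/n_j$ for all $j$.*

*Proof* Round each $n_j$ up to a power of two, and group the functions with the same rounded value $n$. If a group has fewer than $n$ members, repeat one of them until it has $n$. Execute the schedules of Lemma 3.1 for all groups in one run, which that lemma permits. A group with $m_n$ original members makes at most $10m_nn+11n^2$ calls. The values $n^2$ are distinct powers of four, so their sum is at most $\frac{16}3\max_jn_j^2$. □

We turn to lower bounds. The next construction works against a stronger oracle, one that returns projections. For $h=\operatorname{dist}(\cdot,C)$, the point $P_Cx$ determines an answer to a subgradient call and to every proximal call at $x$.

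**Lemma 3.3** *Let $0<\eta_1\le\dots\le\eta_M<1$. Consider a deterministic method that requests at most $N\ge1$ projections onto closed convex sets $C_1,\dots,C_M\subset\ell^2$. Suppose that, whenever the sets have a common point of norm $\sqrt2$, it returns $\hat x$ with $\operatorname{dist}(\hat x,C_j)\le\eta_j$ for all $j$. Then*

$$\sum_{j=2}^M\frac1{\eta_j}\le280N.$$

*Proof* We may assume that there are exactly $N$ requests, at points $x_1,\dots,x_N$. We choose orthonormal vectors $v_1,\dots,v_{N+1}$ as the method runs. The vector $v_t$ is chosen after request $t$, orthogonal to $x_1,\dots,x_t$. The vector $v_{N+1}$ is chosen last, orthogonal to all $x_t$ and to $\hat x$. Put

$$z_t=\frac1{\sqrt N}\sum_{s<t}v_s\quad(1\le t\le N),\qquad x^*=\frac1{\sqrt N}\sum_{s\le N}v_s+v_{N+1}.$$

Let $T_j$ be the set of times at which $C_j$ is requested, and define

$$C_j=\operatorname{conv}\big(\{z_t:t\in T_j\}\cup\{x^*\}\big).$$

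At time $t\in T_j$ we answer with the projection $p$ of $x_t$ onto $\operatorname{conv}\{z_s:s\in T_j,\ s\le t\}$, a set that is already determined. This answer is correct. Indeed, if $z$ is any other generator of $C_j$, then $z-z_t$ lies in the span of $v_t,\dots,v_{N+1}$, which is orthogonal to $x_t-p$. Hence

$$\langle x_t-p,z-p\rangle=\langle x_t-p,z_t-p\rangle\le0.$$

Since $\|x^*\|=\sqrt2$, the method succeeds on these sets. As $\hat x\perp v_{N+1}$, the weight of $x^*$ in $P_{C_j}\hat x$ is at most $\eta_j<1$. Removing this weight and renormalizing gives a probability measure $\mu_j$ on $T_j$ such that $p_j=\sum_t\mu_j(\{t\})z_t$ satisfies $\|p_j-\hat x\|\le(1+\sqrt2)\eta_j$.

In the notation of Lemma 2.4, $\langle p_j,v_s\rangle=(1-F_j(s))/\sqrt N$ for $s\le N$. Thus

$$d_j=\sqrt N\,\|p_j-p_1\|\le5\sqrt N\,\eta_j.$$

The sets $T_j$ are disjoint, so Lemma 2.4 applies and gives the assertion. □

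**Lemma 3.4** *Let $k_1,\dots,k_m$ be positive integers. Suppose that a deterministic method makes fewer than $\sum_ik_i$ subgradient calls to functions $h_1,\dots,h_m$ on $\ell^2$ and returns $\hat x$. Then the $h_i$ can be chosen convex and $1$-Lipschitz, with a common minimizer of norm $1$, so that $h_i(\hat x)-\min h_i\ge k_i^{-1/2}$ for some $i$. For $m=1$ this holds even if $\min h_1$ is disclosed in advance.*

*Proof* We use

$$h_i(x)=\max\{-\lambda_i,\langle v_{i,1},x\rangle,\dots,\langle v_{i,k_i},x\rangle\},$$

where $\lambda_i\ge0$ and the $v_{i,s}$ are orthonormal. At the $s$th call to $h_i$, for $s\le k_i$, choose $v_{i,s}$ orthogonal to all query points so far, including the present one. Answer with the value and gradient of the first maximal linear piece. Its index is at most $s$, and the answer is valid for every $\lambda_i\ge0$. Once $h_i$ has received $k_i$ calls, fix $\lambda_i=0$.

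Some index $i$ receives fewer than $k_i$ calls. Choose all remaining vectors orthogonal to the queries and to $\hat x$. Set $\lambda_i=k_i^{-1/2}$ and $\lambda_j=0$ for $j\ne i$. Then $x^*=-\lambda_i\sum_sv_{i,s}$ has norm $1$ and minimizes every function, whereas $h_i(\hat x)\ge0=\min h_i+\lambda_i$. For $m=1$ the minimum is always $-k_1^{-1/2}$. □

**Theorem 3.5** *Let the $h_i,g_i$ be convex and $1$-Lipschitz, let $\|G\|\le1$ and $\operatorname{dist}(u,\Omega)\le D$, and assume (1.3). The deterministic complexity of the GSEFP with subgradient calls is*

$$\asymp\ \sum_{i=1}^m\frac D{\varepsilon_i}+\frac{D^2}{\varepsilon_1^2}.$$

*The upper bound holds in all Hilbert spaces. The lower bound holds for $H_1=H_2=H_3=\ell^2$ and $A=B=I/2$.*

*Proof* (I) *Upper bound.* Work in $H=H_1\times H_2$, starting from $K=H$. Apply Lemma 3.2 to the functions $w\mapsto h_i(x)$ and $w\mapsto g_i(y)$, with the integers $\lceil3000D/\varepsilon_i\rceil$, and to $w\mapsto\|Gw\|$, with the integer $\lceil3000D/\varepsilon_1\rceil$. All cuts contain $\Omega$, so the run is not aborted. The point $\hat z$ has the required accuracy.

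(II) *The sum is necessary.* Take $u=0$ and scale so that $D=2$. For $i\le m$ let $h_i=\operatorname{dist}(\cdot,C_{2i-1})$ and $g_i=\operatorname{dist}(\cdot,C_{2i})$, and let the other functions vanish. A common point $x^*$ of norm $\sqrt2$ gives the solution $(x^*,x^*)$ of norm $D$.

An admissible output satisfies $\|x-y\|\le2\varepsilon_1$. Hence $x$ is within $3\varepsilon_i<1$ of both $C_{2i-1}$ and $C_{2i}$. By Lemma 3.3, the number of calls is at least

$$\frac1{1680}\sum_{i=1}^m\frac D{\varepsilon_i}.\tag{3.5}$$

(III) *The quadratic term is necessary.* Apply Lemma 3.4 with one function and $k_1=\lfloor D^2/(4\varepsilon_1^2)\rfloor$. Scale the instance by $D/\sqrt2$, subtract the known minimum, and let all other functions vanish. Fewer than $k_1$ calls leave an error of at least $D/\sqrt{2k_1}>\varepsilon_1$. □

For equal tolerances, the same barrier gives a faster randomized method.

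**Theorem 3.6** *Let $c_1,\dots,c_m$ be convex and $1$-Lipschitz, and let $n$ be a positive integer with $n^2\le m$. There is a randomized run, whose only cuts come from visits, that makes at most $23mn$ calls. With probability at least $1/2$, it either is aborted or returns $w\in\mathbb B(u,D)$ with*

$$\max_ic_i(w)\le23Dn^{-3/2}.$$

*Proof* Take $D=1$ and the threshold $\delta=n^{-3/2}$. Use $2n$ scans, and maintain numbers $b_i$, initially zero. In each scan compute (3.1) and make the reserve visits of Lemma 3.1. In each of the $q$ slots, read the current point $z_k$ and visit an index $i_k$ drawn with probabilities $r_i/q$.

Call a completed scan *calm* if $\Delta\le1/n$. After a calm scan, evaluate every $c_i$ at $\bar z$ and add

$$\ell_i=\sqrt n\,(c_i(\bar z)-\delta)_+$$

to $b_i$. The total number of calls is at most $2n(10m+m)+n^3\le23mn$.

By (3.2), $\ell_i\le\gamma_i/2$. A calm scan therefore increases $\Psi$ by at most $\frac2m\sum_ir_i\ell_i$. For each slot in which an index is drawn, put

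$$Y_k=\min\{1,(c_{i_k}(z_k)-\delta)_+\},$$

and let $X_k$ be its conditional expectation just before the draw. In a completed scan the truncation at $1$ is inactive for every index, because $z_k$ is within distance $1$ of a certified point of each function. Convexity and (2.1) give

$$\sum_ir_i\ell_i\le\sqrt n\sum_{k=1}^q\big(X_k+\sqrt{\Delta(J_k)}\big).$$

There are at most $4mn$ slots in the run. Over all completed scans, the terms $\sqrt{\Delta(J_k)}$ thus sum to at most $2\sqrt{mn}$. A main visit that does not abort the run moves the current point by at least $Y_k$. Hence the sum of all $Y_k$ is at most $2\sqrt{mn}+1$, and the sum of all $X_k$ has the same expectation. The expected total increase of $\Psi$ is therefore at most

$$\frac{2\sqrt n}m\big(4\sqrt{mn}+1\big)\le10.$$

Initially $\Psi=2$, and $\Psi$ never decreases. By Markov's inequality, with probability at least $1/2$ all $b_i$ stay at most $22$. A run that is not aborted has at least $n$ calm scans. The mean $w$ of their points $\bar z$ then satisfies $c_i(w)\le\delta+b_in^{-3/2}\le23n^{-3/2}$. □

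**Remark 3.7** Starting from $K=H$, each cut requires a projection onto finitely many half-spaces, which is a finite-dimensional quadratic program. We claim no optimality for memory or arithmetic cost, and the constants have not been optimized.

## 4 General split equality optimization problem and strong convergence theorems

Now $H=H_1\times H_2$, $\|G\|\le1$, and $\Omega\ne\emptyset$ is the solution set of the GSEOP. Every run starts from a closed convex set $K\supset\Omega$ and has $\operatorname{dist}(u,\Omega)\le D$. All cuts will contain $\Omega$, so no run is aborted. The labels (P), (S) and (U) refer to the table in Section 1.

We first show that a smooth function attains its accelerated rate regardless of what the other functions do during the run.

**Lemma 4.1** *Let $\varphi$ be convex with $1$-Lipschitz gradient, and let $\lambda$ be a known number with $\varphi\le\lambda$ on $\Omega$. There is a schedule of $n$ evaluations of $(\varphi,\nabla\varphi)$ and $n$ cuts containing $\Omega$ such that, whatever other cuts containing $\Omega$ are made, the point $\tilde z=\int_0^12t\,z(t)\,dt$ satisfies*

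$$\varphi(\tilde z)\le\lambda+\frac{2D^2}{n^2}.$$

*Proof* Put $t_k=k/n$, $\theta_k=1-t_k^2/t_{k+1}^2$, $a_0=u$ and $a_k=t_k^{-2}\int_0^{t_k}2t\,z(t)\,dt$ for $k\ge1$. At time $t_k$, for $0\le k<n$, read the current point $z_k$ and evaluate at

$$y_k=(1-\theta_k)a_k+\theta_kz_k.$$

Cut with $\{\ell_k\le\lambda\}$, where $\ell_k(w)=\varphi(y_k)+\langle\nabla\varphi(y_k),w-y_k\rangle$. Since $\ell_k\le\varphi$, this cut contains $\Omega$.

We have $a_{k+1}=(1-\theta_k)a_k+\theta_k\bar z_k$, where $\bar z_k$ is a weighted mean of $z(t)$ over $[t_k,t_{k+1})$. Hence $\ell_k(\bar z_k)\le\lambda$ and $\|\bar z_k-z_k\|^2\le\Delta_k:=\Delta([t_k,t_{k+1}))$. Smoothness and convexity give

$$\varphi(a_{k+1})\le\ell_k(a_{k+1})+\tfrac12\theta_k^2\Delta_k\le(1-\theta_k)\varphi(a_k)+\theta_k\lambda+\tfrac12\theta_k^2\Delta_k.$$

Because $t_{k+1}\theta_k\le2/n$, it follows that

$$t_{k+1}^2\big(\varphi(a_{k+1})-\lambda\big)\le t_k^2\big(\varphi(a_k)-\lambda\big)+\frac{2\Delta_k}{n^2}.$$

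Sum over $k$ and note that $a_n=\tilde z$. □

**Lemma 4.2** *Let the $h_i,g_i$ be convex and $1$-Lipschitz, and let $n_0\ge n_1\ge\dots\ge n_m\ge1$ be integers. A deterministic run produces a weighted mean $w$ of its points $z(t)$ with*

$$R_i(w)\lesssim D/n_i\qquad(0\le i\le m).$$

*It makes $O(\sum_{i=0}^mn_i)$ calls in case* (P), *$O(\sum_{i=0}^mn_i+n_0^2)$ calls in case* (S), *and $O(\sum_{i=0}^mn_i^2)$ calls in case* (U).

*In case* (P) *the conclusion also holds for arbitrary proper lower semicontinuous convex functions and prescribed $\mu_i>0$, if for $i\ge1$ the error $R_i$ is replaced by*

$$\max\{\|x-\operatorname{prox}_{\mu_ih_i}x\|,\ \|y-\operatorname{prox}_{\mu_ig_i}y\|\}.\tag{4.1}$$

*Proof* In case (S), apply Lemma 3.2 to $\|Gw\|$, $h_i(x)-\min h_i$ and $g_i(y)-\min g_i$.

In case (U), first use (F3) to find an attained value of each function within $D/n_i$ of its minimum. Then proceed as in case (S), with these values in place of the minima. They are not smaller than the minima, so the cuts still contain $\Omega$.

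In case (P), let $h$ be $h_i$ or $g_i$, and let $\varphi$ be its envelope from (F1) with parameter $\mu_i$, regarded as a function on $H$. One proximal call yields $\varphi$ and $\nabla\varphi$ at a point. By (F2), one preliminary call with parameter $\mu_in_i^2$ yields a level $\lambda$ with

$$0\le\lambda-\min\varphi\le\frac{D^2}{2n_i^2}.$$

In one run, apply Lemma 4.1 to all these envelopes, with $n_i$ evaluations each, and to $\frac12\|Gw\|^2$, with level $0$ and $n_0$ evaluations. The point $w=\tilde z$ satisfies

$$\|Gw\|\le\frac{2D}{n_0},\qquad\varphi(w)-\min\varphi\le\frac{5D^2}{2n_i^2}.$$

By (F1), the quantity (4.1) is at most $\sqrt5D/n_i$. If the functions are $1$-Lipschitz, choose $\mu_i=D/n_i$. Then (F1) gives $R_i(w)\le3D/n_i$. □

**Theorem 4.3** *Let the $h_i,g_i$ be convex and $1$-Lipschitz, let $\|G\|\le1$ and $\operatorname{dist}(u,\Omega)\le D$, and assume (1.3). Up to absolute constants, the deterministic complexity of the GSEOP is*

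$$\text{(P)}\ \ \sum_{i=1}^m\frac D{\varepsilon_i},\qquad\text{(S)}\ \ \sum_{i=1}^m\frac D{\varepsilon_i}+\frac{D^2}{\varepsilon_1^2},\qquad\text{(U)}\ \ \sum_{i=1}^m\frac{D^2}{\varepsilon_i^2}.$$

*The upper bounds hold in all Hilbert spaces. The lower bounds hold for $H_1=H_2=H_3=\ell^2$ and $A=B=I/2$.*

*Proof* For the upper bounds, use Lemma 4.2 with $n_i$ a sufficiently large constant multiple of $D/\varepsilon_i$, rounded up, and $n_0=n_1$.

All functions in parts (II) and (III) of the proof of Theorem 3.5 have minimum zero, so those instances are also instances of the GSEOP. This proves the lower bound for (S). The bound (3.5) was proved for an oracle that returns projections, so it also covers (P).

For (U), apply Lemma 3.4 with $k_i=\lfloor D^2/(4\varepsilon_i^2)\rfloor$, scale by $D/\sqrt2$, and let the remaining functions vanish. Fewer than $\sum_ik_i$ calls leave $R_i\ge D/\sqrt{2k_i}>\varepsilon_i$ for some $i$. □

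We now treat the whole countable family at once. Fix weights $\pi_1\ge\pi_2\ge\dots>0$ with $\sum_{i\ge1}\pi_i\le1$, put $\pi_0=1$, and define

$$s_i(N)=\begin{cases}\pi_iN&\text{in case (P)},\\ \min\{\pi_iN,\sqrt N\}&\text{in case (S)},\\ \sqrt{\pi_iN}&\text{in case (U)}.\end{cases}$$

Let $f:H\to H$ be a contraction with constant $\kappa\in[0,1)$. Start from $w_0\in H$ and $K_0=H$.

**Algorithm.** At stage $k\ge1$, perform the run of Lemma 4.2 with anchor $f(w_{k-1})$, initial set $K_{k-1}$ and integers $n_i=\lfloor s_i(2^k)\rfloor$. Omit the indices with $n_i=0$, which are all but finitely many. Let $w_k$ be the output and $K_k$ the final set.

**Theorem 4.4** *Let the $h_i,g_i$ be convex and $1$-Lipschitz, and let $\|G\|\le1$. Suppose that the radius $D$ used by the algorithm satisfies*

$$D\ge\max\Big\{\|w_0-p\|,\ \frac{\|f(p)-p\|}{1-\kappa}\Big\}\quad\text{for some }p\in\Omega.$$

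*Then:*

1. *the point $w_k$ is obtained with $O(2^k)$ calls in total;*
2. *$R_i(w_k)\lesssim D/s_i(2^k)$ for all $i\ge0$ and $k\ge1$;*
3. *$w_k$ converges strongly to the unique point $w^*$ with $w^*=P_\Omega f(w^*)$.*

*In case* (P) *these conclusions hold for arbitrary proper lower semicontinuous convex functions, with the errors (4.1). The conclusions for case* (S) *also hold for the GSEFP.*

*Proof* (I) *Boundedness.* Suppose that $\|w_{k-1}-p\|\le D$. Then

$$\|f(w_{k-1})-p\|\le\kappa D+(1-\kappa)D=D,$$

so Lemma 4.2 applies at stage $k$. Every point of that run is a projection of the anchor onto a set containing $p$. Hence $\|w_k-p\|\le D$, and induction gives this bound for all $k$.

(II) *Cost and rates.* By the definition of $s_i$, stage $k$ makes $O(2^k)$ calls, which proves assertion 1. If $n_i\ge1$, assertion 2 follows from Lemma 4.2. If $n_i=0$, it follows from $R_i(w_k)\le\|w_k-p\|\le D$, since $R_i$ is $1$-Lipschitz and vanishes at $p$.

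(III) *Strong convergence.* Put $K_\infty=\bigcap_kK_k\supset\Omega$, and let $w^*$ be the fixed point of the contraction $P_{K_\infty}f$. By Lemma 2.1,

$$\delta_k^2:=\operatorname{dist}(f(w^*),K_\infty)^2-\operatorname{dist}(f(w^*),K_{k-1})^2\to0,$$

and $\|P_Kf(w^*)-w^*\|\le\delta_k$ whenever $K_\infty\subset K\subset K_{k-1}$. The point $w_k$ is a weighted mean of points $P_Kf(w_{k-1})$ for such sets $K$. Therefore

$$\|w_k-w^*\|\le\kappa\|w_{k-1}-w^*\|+\delta_k,$$

and $w_k\to w^*$. By assertion 2 and continuity, $R_i(w^*)=0$ for every $i$, so $w^*\in\Omega$. Since $\Omega\subset K_\infty$, we obtain $w^*=P_\Omega f(w^*)$. Uniqueness holds because $P_\Omega f$ is a contraction.

The errors (4.1) are also $1$-Lipschitz and vanish exactly at the minimizers, so the same proof covers them. For the GSEFP, apply Lemma 3.2 directly to $h_i$, $g_i$ and $\|G\cdot\|$. □

Three corollaries follow. The first identifies the rates of order $1/N$ that countably many functions can attain together.

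**Corollary 4.5** *Let $0<a_1\le a_2\le\cdots$. Consider the GSEOP in $\ell^2$ with proximal calls, $1$-Lipschitz functions, $\|G\|\le1$ and a known bound $D\ge\operatorname{dist}(u,\Omega)$. The following are equivalent.*

1. *There are a deterministic method and a constant $\Lambda$ such that, on every instance and for every $N\ge1$, the approximation after $N$ calls satisfies $R_0\le\Lambda a_1D/N$ and $R_i\le\Lambda a_iD/N$ for all $i\ge1$.*
2. *$\sum_i1/a_i<\infty$.*

*Proof* If the series converges, use Theorem 4.4 with $w_0=u$, $f\equiv u$ and $\pi_i$ proportional to $1/a_i$, and report the last completed stage. Conversely, fix $m$ and take $N\ge8\Lambda a_m$. Applying (3.5) with $\varepsilon_i=\Lambda a_iD/N$ gives $\sum_{i\le m}1/a_i\le1680\Lambda$. □

Taking indicator functions in Theorem 4.4, we return to problem (1.1) and its version with countably many sets.

**Corollary 4.6** *Let $C_i\subset H_1$ and $Q_i\subset H_2$ be closed convex sets, let $\|G\|\le1$, and suppose that*

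$$\Omega=\Big\{(x,y)\in\bigcap_iC_i\times\bigcap_iQ_i:Ax=By\Big\}\ne\emptyset.$$

*With $D$ as in Theorem 4.4, the algorithm in case* (P) *converges strongly to $w^*=P_\Omega f(w^*)$. After $O(2^k)$ projections onto individual sets and applications of $G,G^*$, it gives*

$$\operatorname{dist}(x_k,C_i)+\operatorname{dist}(y_k,Q_i)\lesssim\frac D{\pi_i2^k}\quad(i\ge1),\qquad\|Ax_k-By_k\|\lesssim\frac D{2^k}.$$

**Corollary 4.7** *Let $0<\varepsilon\le D/8$. Consider problem* (III) *for $m$ convex $1$-Lipschitz functions on a ball $\mathbb B(u,D)\subset\ell^2$, where calls are made in the ball and return subgradients of norm at most $1$. Its deterministic complexity is*

$$\asymp\ \frac{mD}\varepsilon+\frac{D^2}{\varepsilon^2}.$$

*A randomized method always returns an $\varepsilon$-minimizer, with an expected number of calls*

$$\lesssim\ m\Big(\frac D\varepsilon\Big)^{2/3}+\frac{D^2}{\varepsilon^2}.$$

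*Proof* Put $F=\max_ic_i$. We maintain an interval $[L,L+W]$ containing $\min F$, together with a point at which $F\le L+W$. Initially $L=F(u)-D$ and $W=D$.

Apply Lemma 3.2, starting from $K=H$, to the functions $c_i-L-W/3$ with accuracy $W/3$. Its proof uses these functions only on the ball. If the run is aborted, then $\min F\ge L+W/3$. Otherwise it returns a point of the ball with $F\le L+2W/3$. In either case we can replace $W$ by $2W/3$. Stop when $W\le\varepsilon$. The costs $O(mD/W+D^2/W^2)$ sum geometrically to the stated upper bound.

For the randomized method, use Theorem 3.6 with $n=\lceil(69D/W)^{2/3}\rceil$, repeating functions if $m<n^2$. Check a returned point with $m$ further calls, and repeat the test until it is conclusive. The expected number of attempts is at most two, and each costs $O(mn+n^3)$. These costs again sum geometrically.

After scaling, Lemma 3.3 with equal tolerances gives a deterministic lower bound of order $(m-1)D/\varepsilon$. Lemma 3.4 for one function, with all $c_i$ equal to it, gives one of order $D^2/\varepsilon^2$. Together they match the upper bound. □

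**Remark 4.8** The randomized bound is also optimal. By [7, Theorem 3 and Table 1], in sufficiently high dimension every randomized method that queries points of the ball needs, on some instance and with constant probability, a number of calls of order $m(D/\varepsilon)^{2/3}+D^2/\varepsilon^2$. We have not determined the randomized complexity for unequal tolerances. Our proofs use the convexity of the functions, and we make no claim about the variational inclusion problem of [4] for general maximal monotone operators.

## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441-453 (2002)
3. Moudafi, A: A relaxed alternating CQ-algorithm for convex feasibility problems. Nonlinear Anal. **79**, 117-121 (2013)
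4. Chang, SS, Wang, L, Tang, YK, Wang, G: Moudafi's open question and simultaneous iterative algorithm for general split equality variational inclusion problems and general split equality optimization problems. Fixed Point Theory Appl. **2014**, Article ID 215 (2014)
5. Eslamian, M, Latif, A: General split feasibility problems in Hilbert spaces. Abstr. Appl. Anal. **2013**, Article ID 805104 (2013)
6. Chen, RD, Wang, J, Zhang, HW: General split equality problems in Hilbert spaces. Fixed Point Theory Appl. **2014**, Article ID 35 (2014)
7. Carmon, Y, Jambulapati, A, Jin, Y, Sidford, A: Thinking inside the ball: near-optimal minimization of the maximal loss. In: Conference on Learning Theory (2021). arXiv:2105.01778
8. Asi, H, Carmon, Y, Jambulapati, A, Jin, Y, Sidford, A: Stochastic bias-reduced gradient methods. In: Advances in Neural Information Processing Systems 34 (2021)
9. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016). arXiv:1605.08003
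10. Nesterov, Y: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
11. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
12. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276-286 (2008)
13. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
14. Lan, G: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. **149**, 1-45 (2015)
15. Batson, J, Spielman, DA, Srivastava, N: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**, 1704-1721 (2012)
16. Audibert, JY, Bubeck, S: Minimax policies for adversarial and stochastic bandits. In: Conference on Learning Theory (2009)
17. Lu, Y, Guo, W, De Sa, C: GraB: finding provably better data permutations than random reshuffling. In: Advances in Neural Information Processing Systems 35 (2022)
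18. Shalev-Shwartz, S, Wexler, Y: Minimizing the maximal loss: how and why. In: International Conference on Machine Learning (2016)
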